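# Approximability of Long-horizon Constrained POMDP with Few Action Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained and chance-constrained POMDPs, or (C)C-POMDPs, describe an agent that collects reward under partial information while respecting a risk budget. Khonji, Jasour and Williams gave an FPTAS for deterministic plans when the horizon $h$ is constant. We treat long horizons in their model, where rewards and penalties are non-negative and a plan may stop at any time.

For a fixed number of constraints and plans with at most $k$ phases of constant action, we give a randomized algorithm whose running time is polynomial in $(2|\mathcal A|h/k)^k$, the input size and $1/\epsilon$. Its output is a deterministic plan that satisfies every constraint for every outcome of the algorithm's coins. With high probability, the reward is within a factor $1-\epsilon$ of the best $k$-phase plan for slightly smaller budgets. For chance constraints, the same guarantee holds against the original budgets, except on a set of budgets of inverse-polynomial measure. The running time is polynomial for every horizon if $k$ is constant. It is also polynomial for unrestricted plans if the number of actions is constant and the horizon is logarithmic. We show that the exceptional budgets cannot be eliminated unless NP ⊆ BPP, even with a single action.

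## 1 Introduction

An autonomous system must often act on noisy observations while keeping its probability of failure below a prescribed level. Constrained POMDP (C-POMDP) and chance-constrained POMDP (CC-POMDP) formalize this task [Poupart *et al.*, 2015; Santana *et al.*, 2016]. Safety-critical applications call for a plan that is deterministic, exactly feasible and nearly optimal.

Khonji *et al.* [2019] obtained all three properties for one constraint. They proved that the problem is NP-hard with a single action and horizon two, and gave a $(1-\epsilon)$-approximation running in time $(|\mathcal A||\mathcal O|)^{O(h)}/\epsilon$. Their algorithm solves a knapsack problem on the And-Or tree of all histories, which is why they take $h$ to be constant. Some restriction is needed, since general long-horizon POMDP is inapproximable [Lusena *et al.*, 2001].

Later approximation schemes reach long horizons under full observability [Khonji, 2023; McMahan, 2024; 2025]. Applied to a POMDP, they may need one state per history. Sampling methods avoid listing histories [Kearns *et al.*, 2002; Lee *et al.*, 2018], but a sampled estimate of risk does not guarantee feasibility. For unconstrained optimal stopping, Chen and Goldberg [2018] achieve additive error $\epsilon$ in time $e^{O(\epsilon^{-2})}h^{O(1/\epsilon)}$. Cetin *et al.* [2025] give additive guarantees for online packing with general correlations, again at a cost exponential in $1/\epsilon$.

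This work shows that it suffices to bound the number of *changes of action*, instead of the number of time steps. A vehicle may read its sensors thousands of times while executing three maneuvers. We allow both the choice and the timing of these maneuvers to depend on the entire observation history. For a fixed number of constraints, our algorithm returns a deterministic plan that is always feasible. With high probability, it compares with the best plan having the same limit on phases as follows.

- Its reward is within a factor $1-\epsilon$ of the optimum for slightly reduced budgets (Theorem 5.4(a)).
- For CC-POMDP, it is a $(1-\epsilon)$-approximation with no budget reduction, outside a set of budgets of measure $\zeta$. The cost is polynomial in $1/\zeta$ (Corollary 5.5).
- With one constraint and at every budget, including zero, it loses at most $\epsilon$ times the unconstrained optimum (Theorem 5.4(b)).

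No observability, mixing or Slater condition is assumed. We do rely on the option to stop, which Khonji *et al.* interpret as a safe maneuver. The degree of our polynomial is a very large constant, so the result concerns approximability and not practical speed.

The main step compresses the exponentially large knapsack instance into one of polynomial size. Only polynomially many histories carry a noticeable share of the total reward or penalty. Every remaining subtree is replaced by a short menu of Lagrangian plans. These plans check their own budgets in exact arithmetic, so a sampling error can lose reward but cannot violate a constraint.

Sec. 2 defines the problem and Sec. 3 describes the history tree implicitly. Sec. 4 gives hardness results and Sec. 5 presents the algorithm. Sec. 6 proves an auxiliary estimate for unconstrained planning, for which the published bounds above are too weak.

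## 2 Problem Definition

The number $m$ of constraints is a constant. Numerical data are rationals in binary, $h$ is in unary, and $|M|$ denotes the input length. Vector inequalities are coordinatewise.

**Definition 2.1** (C-POMDP). *An instance $M$ has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, transition probabilities $T(s,a,s')$, observation probabilities $O(o,s')$, an initial belief $b_0$ and a horizon $h$. It also has a reward $U$ and penalties $U^1,\dots,U^m$, all mapping $\mathcal S\times\mathcal A$ to $\mathbb R_+$, and a budget vector $C\in\mathbb R_+^m$. The goal is to maximize expected total reward, with the expected total of each $U^i$ at most $C_i$.*

**Definition 2.2** (CC-POMDP). *The penalties and budgets are replaced by risky sets $\mathcal R_i\subseteq\mathcal S$ and bounds $\Delta_i\in[b_0(\mathcal R_i),1]$. The probability of visiting $\mathcal R_i$ during execution must be at most $\Delta_i$.*

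Fix $1\le k\le h$. An action sequence is *admissible* if it has length at most $h$ and consists of at most $k$ blocks of equal actions, called *phases*. A *history* is a sequence $q=a_1o_1\cdots a_to_t$ whose actions are admissible. We write $|q|=t$ and denote the empty history by $0$. Let $\mathcal A(q)$ be the set of actions that extend the actions of $q$ admissibly.

**Definition 2.3.** *A ($k$-phase) plan is a map $\pi$ with $\pi(q)\in\mathcal A(q)\cup\{\mathsf{stop}\}$ for every history $q$. No reward or penalty accrues after stopping.*

If $k=h$ or $|\mathcal A|=1$, these are all the conditional plans of Khonji *et al.* [2019]. A plan can have exponentially many branches, so algorithms output a circuit that computes $\pi$. Put

$$K\triangleq(2|\mathcal A|h/k)^k,\qquad N\triangleq\lceil K^2\rceil .$$

The number of non-empty admissible sequences is at most $\sum_{j\le k}\binom hj|\mathcal A|^j\le(e|\mathcal A|h/k)^k\le N$.

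## 3 Implicit Formulation for (C)C-POMDP

### 3.1 Calculating Reward and Risk

Define unnormalized beliefs by $\beta_0=b_0$ and $\beta_{qao}(s')=O(o,s')\sum_sT(s,a,s')\beta_q(s)$. The coefficients of the integer program of Khonji *et al.* are

$$u_{qa}=\sum_s\beta_q(s)U(s,a),\qquad r^i_{qa}=\sum_s\beta_q(s)U^i(s,a).$$

Let $u(\pi,q)=0$ if $\pi(q)=\mathsf{stop}$, and $u(\pi,q)=u_{qa}+\sum_ou(\pi,qao)$ if $\pi(q)=a$. Define $r(\pi,q)\in\mathbb R_+^m$ likewise. The expected reward and penalties of $\pi$ are $u(\pi)=u(\pi,0)$ and $r(\pi)=r(\pi,0)$. We write

$$\mathrm{OPT}(C)=\max\{u(\pi):r(\pi)\le C\},\qquad \bar C_i=\max_\pi r^i(\pi).$$

The unconstrained optimum is $\mathrm{OPT}(\infty)$. We set $\mathrm{OPT}(C)=0$ if $C$ has a negative coordinate.

To express a CC-POMDP in this form, add to the state one bit for each $i$, recording whether $\mathcal R_i$ has been visited. Let $U^i$ be the probability that this bit changes from 0 to 1 in the next transition, and set $C_i=\Delta_i-b_0(\mathcal R_i)$. Then $\bar C_i\le1$.

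### 3.2 Calculating Subtree Sums

Add up all the coefficients below a history:

$$\Phi(q)=\sum_{a\in\mathcal A(q)}\Big(u_{qa}+\sum_o\Phi(qao)\Big),\qquad \Psi(q)=\sum_{a\in\mathcal A(q)}\Big(r_{qa}+\sum_o\Psi(qao)\Big).$$

Clearly $u(\pi,q)\le\Phi(q)$ and $r(\pi,q)\le\Psi(q)$.

**Lemma 3.1.**

1. *$\Phi(q)$ and $\Psi(q)$ can be computed exactly in time $\mathrm{poly}(|M|)$.*
2. *$\Phi(q)\le N\max_\pi u(\pi,q)$ and $\Psi(0)\le N\bar C$.*
3. *One can compute an integer $L=\mathrm{poly}(|M|)$, $L\ge1$, such that every non-zero sum of distinct coefficients lies in $[2^{-L},2^L]$.*

*Proof.* (1) We have $\Phi(q)=\beta_q\cdot\varphi$, where $\varphi$ depends only on the length, last action and number of phases of $q$. These polynomially many vectors satisfy $\varphi(s)=\sum_{a\in\mathcal A(q)}\big(U(s,a)+\sum_{s'}T(s,a,s')\varphi_a(s')\big)$, where $\varphi_a$ is the vector after appending $a$. The same holds for $\Psi$.

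(2) Group the coefficients below $q$ by their action sequence. There are at most $N$ groups. Each is collected in full by the plan that plays its sequence regardless of observations.

(3) A non-zero coefficient is at least a product of at most $2h+2$ non-zero input numbers. The sum of all coefficients is at most $(m+1)h|\mathcal A|^h$ times the largest input number. □

### 3.3 Lagrangian Values

For $\lambda\in\mathbb R_+^m$, let $V_\lambda(q)=\max_\pi\big(u(\pi,q)-\lambda\cdot r(\pi,q)\big)$. Then $0\le V_\lambda\le\Phi$. Let $\mathcal A_\lambda(q)$ consist of the actions $a\in\mathcal A(q)$ with $\lambda\cdot r_{qa}\le\Phi(q)$, except that $\mathcal A_\lambda(q)=\varnothing$ if $\Phi(q)=0$. No excluded action is better than stopping, so

$$V_\lambda(q)=\max\Big\{0,\ \max_{a\in\mathcal A_\lambda(q)}\Big(u_{qa}-\lambda\cdot r_{qa}+\sum_oV_\lambda(qao)\Big)\Big\}.\tag{1}$$

Simulating the POMDP itself can miss rare histories with large reward. We instead use the *$\Phi$-walk*. Under action $a$, it moves from $q$ to $qao$ with probability $\Phi(qao)/\Phi(q)$ and ends with the remaining probability. This is importance sampling in the spirit of Karp *et al.* [1989].

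**Proposition 3.2.** *Given $q$, a rational $\lambda$ and $\xi,\gamma\in(0,1)$, one can estimate $V_\lambda(q)$ within $\xi\Phi(q)$ with probability at least $1-\gamma$. The time is polynomial in $K$, $|M|$, $1/\xi$, $\log(1/\gamma)$ and the bit length of $\lambda$.*

The proof is in Sec. 6.

## 4 Hardness of Long-horizon (C)C-POMDP

The following theorem explains the form of our guarantees. Algorithms may be randomized, with success probability $2/3$.

**Theorem 4.1.**

1. *Unless NP ⊆ BPP, no polynomial-time algorithm for CC-POMDP finds a feasible plan of positive reward whenever one exists. This holds with one action, one constraint and $\Delta=1/4$.*
2. *Unless NP ⊆ BPP, for $m=2$ no algorithm finds a feasible plan of reward at least $\mathrm{OPT}(C)-\epsilon\,\mathrm{OPT}(\infty)$ in time $\mathrm{poly}(|M|,1/\epsilon)$. This holds with $h=|\mathcal A|=2$.*
3. *Under the randomized Exponential Time Hypothesis, there is no $(1-\epsilon)$-approximation running in time $K^{o(1)}\mathrm{poly}(|M|,1/\epsilon)$, even with zero penalties.*

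*Proof.* (1) Take a CNF formula in variables $y_1,\dots,y_n$, with $n\ge2$. The state holds the time, a uniformly random hidden clause, the latest variable value, and a bit recording whether the clause has been satisfied. Step $t\le n$ draws $y_t$ uniformly and reveals it. However, with probability $1/2$, step 2 leads instead to an observed, absorbing risky state of zero reward. From any other state, step $n+1$ pays 1 and leads to the risky state exactly when the hidden clause is unsatisfied. There are no other rewards.

Taking step 2 after one value of $y_1$ uses the entire budget. A feasible plan of positive reward therefore does so for exactly one value $v$. It takes step $n+1$ after at least one assignment, and only after satisfying assignments. Hence some satisfying assignment has $y_1=v$. Conversely, such a plan exists whenever the formula is satisfiable.

Evaluating the plan at two histories reveals $v$. If only one value of $y_1$ extends to a satisfying assignment, a majority of independent runs finds it with high probability. If both do, either answer is correct. Substituting and repeating solves SAT, as in the self-reduction of Selman [1979].

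(2) Take a PARTITION instance $w_1,\dots,w_n$. The first step reveals a uniformly random item $i$. In the second, action $j\in\{1,2\}$ pays 1 and adds $w_i$ to penalty $j$. Both budgets equal $\sum_iw_i/(2n)$. Plan rewards are multiples of $1/n$, and reward $1=\mathrm{OPT}(\infty)$ is feasible exactly when a partition exists. Take $\epsilon=1/(2n)$.

(3) We use the construction of Papadimitriou and Tsitsiklis [1987]. There is a single observation and a hidden random clause of a 3-CNF formula. The first $n$ binary actions assign the variables, and step $n+1$ pays 1 if the clause is satisfied. With $k=h=n+1$ we have $K=4^{n+1}$. Taking $1/\epsilon$ larger than the number of clauses would decide 3-SAT in time $2^{o(n)}$. □

## 5 Algorithm

### 5.1 Self-checking Plans

We turn Lagrangian estimates into plans that come with a promised reward $w$ and a penalty allowance $d$. Passing budgets from a history to its children is a known device for constrained MDPs (see [McMahan, 2025]). Here it makes feasibility independent of sampling error.

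**Lemma 5.1.** *Given a rational $\lambda>0$ and $\eta,\gamma\in(0,1)$, one can construct circuits for a plan $\pi_\lambda$ and functions $w_\lambda(q)\in\mathbb R_+$ and $d_\lambda(q)\in\mathbb R^m_+$ with the following properties.*

1. *Always, $r(\pi_\lambda,q)\le d_\lambda(q)\le\Psi(q)$ for all $q$. Moreover, $d^i_\lambda\equiv0$ if $\lambda_i>4^L$.*
2. *With probability at least $1-\gamma$, for all $q$,*
$$w_\lambda(q)\le u(\pi_\lambda,q)\quad\text{and}\quad w_\lambda(q)-\lambda\cdot d_\lambda(q)\ge V_\lambda(q)-\eta\Phi(q).$$

*The time is polynomial in $K$, $|M|$, $1/\eta$, $\log(1/\gamma)$ and the bit length of $\lambda$.*

*Proof.* Let $\xi=\eta/(7mh)$. There are $2^{\mathrm{poly}(|M|)}$ histories. Following Adleman [1978], make the failure probability in Proposition 3.2 small enough for a union bound over all of them, and use one random string for every history. This gives a deterministic function $\hat V$. With probability at least $1-\gamma/2$, it satisfies $|\hat V-V_\lambda|\le\xi\Phi$ everywhere.

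Let $\sigma(q)\in\mathcal A_\lambda(q)\cup\{\mathsf{stop}\}$ attain the maximum in (1) with $\hat V$ in place of $V_\lambda$. Suppose $\hat V$ is accurate. Since $\sum_o\Phi(qao)\le\Phi(q)$, backward induction gives

$$u(\sigma,q)-\lambda\cdot r(\sigma,q)\ge V_\lambda(q)-2(h-|q|)\xi\Phi(q).\tag{2}$$

Started at $q$ with $\Phi(q)>0$, the $\Phi$-walk under $\sigma$ visits each history $q'$ reached by $\sigma$ with probability $\Phi(q')/\Phi(q)$. Also, $\sigma$ stops wherever $\Phi=0$. Thus $u(\sigma,q)/\Phi(q)$ is the expected sum of $u_{q'a}/\Phi(q')$ along the walk, where $a=\sigma(q')$. Similarly, $\lambda_ir^i(\sigma,q)/\Phi(q)$ is the expected sum of $\lambda_ir^i_{q'a}/\Phi(q')$.

Each sum has at most $h$ terms, all in $[0,1]$. Sampling with a second fixed random string therefore gives non-negative functions $\hat u,\hat r^i$, vanishing where $\Phi=0$. With probability at least $1-\gamma/2$, for all $q$ and $i$,

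$$|\hat u(q)-u(\sigma,q)|\le\xi\Phi(q),\qquad \lambda_i|\hat r^i(q)-r^i(\sigma,q)|\le\xi\Phi(q).$$

Define

$$w_\lambda=\max\{0,\hat u-\xi\Phi\},\qquad e^i(q)=\hat r^i(q)+2(h-|q|)\xi\Phi(q)/\lambda_i .$$

Let $d^i_\lambda=0$ if $\lambda_i>4^L$, and $d^i_\lambda=\min\{e^i,\Psi_i\}$ otherwise. The plan $\pi_\lambda$ plays $a$ at $q$ if $\sigma(q)=a$ and

$$r_{qa}+\sum_od_\lambda(qao)\le d_\lambda(q).\tag{3}$$

Otherwise it stops. The test (3) is evaluated exactly, so property 1 follows by backward induction.

Now suppose all estimates are accurate and $\sigma(q)=a$. Then

$$r^i_{qa}+\sum_oe^i(qao)\le r^i(\sigma,q)+\big(2(h-|q|)-1\big)\xi\Phi(q)/\lambda_i\le e^i(q).$$

The function $\Psi_i$ also satisfies coordinate $i$ of (3), hence so does $\min\{e^i,\Psi_i\}$. If $\lambda_i>4^L$, then $a\in\mathcal A_\lambda(q)$ and Lemma 3.1(3) force $r^i_{qa}=0$. Thus every test passes and $\pi_\lambda=\sigma$.

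It follows that $w_\lambda(q)\le u(\pi_\lambda,q)$. By (2), $w_\lambda-\lambda\cdot d_\lambda$ falls short of $V_\lambda$ by at most $\big(2h+2+m(2h+1)\big)\xi\Phi\le\eta\Phi$. □

### 5.2 A Knapsack Instance of Polynomial Size

Assume $\Phi(0)>0$, since otherwise stopping is optimal. Let $\theta=\epsilon/(4mN)$. Call $q$ *heavy* if $\Phi(q)>\theta\Phi(0)$, or if $\Psi_i(q)>\theta\Psi_i(0)$ for some $i$. Prefixes of heavy histories are heavy, and there are at most $(m+1)/\theta$ heavy histories of each length. A *frontier* history is a non-heavy child $qao$ of a heavy history $q$.

Let $n$ be the total number of heavy and frontier histories. Then $n\le1+(m+1)h|\mathcal A||\mathcal O|/\theta$, and a search from the root finds them all. Put

$$\eta=\frac{\epsilon}{12Nn},\qquad\lambda_{\min}=\frac{\eta}{m4^L}.$$

Let $\Lambda$ consist of the numbers $\lambda_{\min}(1+\eta)^j$, $j\ge0$, up to and including the first that exceeds $4^L$. Apply Lemma 5.1 to each $\lambda\in\Lambda^m$ with failure probability $\gamma/|\Lambda|^m$. The *good event* is that property 2 holds for all these $\lambda$.

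The *menu* at a frontier history $f$ consists of the pairs $(w_\lambda(f),d_\lambda(f))$, together with $(0,0)$ for stopping. We call the two components *value* and *weight*.

**Lemma 5.2.** *Assume the good event. Let $F$ be a set of frontier histories and $\pi$ a plan. Put $u^*=\sum_{f\in F}u(\pi,f)$, $r^*=\sum_{f\in F}r(\pi,f)$ and $\Phi_F=\sum_{f\in F}\Phi(f)$. One can choose a convex combination of menu entries at each $f\in F$, with total weight at most $r^*$ and total value at least $u^*-3\eta\Phi_F$. All but at most $m$ of these combinations use a single entry.*

*Proof.* Maximizing total value subject to total weight at most $r^*$ is a feasible linear program with $|F|+m$ constraints besides non-negativity. A basic optimal solution has at most $|F|+m$ non-zero variables, which gives the last claim (cf. [Frieze and Clarke, 1984]). By duality, the optimum equals

$$\min_{\mu\ge0}\Big[\mu\cdot r^*+\sum_{f\in F}\max_{(w,d)\text{ at }f}(w-\mu\cdot d)\Big].$$

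Fix $\mu$. Every inner maximum is non-negative, so we may assume $\mu\cdot r^*<u^*\le\Phi_F$. In particular, $\Phi_F\ge2^{-L}$.

Let $\lambda_i$ be the smallest point of $\Lambda$ that is at least $\mu_i$, or the largest point if there is none. In the latter case $d^i_\lambda\equiv0$. Hence $\mu\cdot d_\lambda\le\lambda\cdot d_\lambda$, and also $\lambda_i\le(1+\eta)\mu_i+\lambda_{\min}$. By Lemma 5.1, the bracket is at least

$$\mu\cdot r^*+u^*-\lambda\cdot r^*-\eta\Phi_F\ \ge\ u^*-\eta\,\mu\cdot r^*-\lambda_{\min}m2^L-\eta\Phi_F\ \ge\ u^*-3\eta\Phi_F.\qquad\square$$

The *kernel* is the following And-Or tree. Its Or nodes are the heavy and frontier histories. A heavy history $q$ has one And child for each $a\in\mathcal A(q)$, with value $u_{qa}$, weight $r_{qa}$ and children $qao$. The children of a frontier history are its menu entries.

A solution $X$ starts at the root and selects at most one child of each Or node it reaches. Write $w(X)$ and $d(X)$ for its total value and weight, and let $W(C)=\max\{w(X):d(X)\le C\}$.

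The solution defines a plan $\pi_X$, which follows $X$ on heavy histories and then follows the plan behind the selected menu entry. It stops wherever nothing is selected. By Lemma 5.1,

$$r(\pi_X)\le d(X)\ \text{ always},\qquad u(\pi_X)\ge w(X)\ \text{ on the good event}.\tag{4}$$

**Lemma 5.3.** *On the good event:*

*(a) if $C\ge\epsilon\bar C$, then $W(C-\frac\epsilon2\bar C)\ge(1-\frac\epsilon2)\,\mathrm{OPT}(C-\epsilon\bar C)$;*

*(b) $W(C)\ge\mathrm{OPT}(C)-\frac\epsilon2\mathrm{OPT}(\infty)$.*

*Proof.* By Lemma 3.1(2), every menu entry at a frontier history $f$ has value at most $\Phi(f)\le\frac{\epsilon}{4m}\mathrm{OPT}(\infty)$ and weight at most $\Psi(f)\le\frac\epsilon{4m}\bar C$.

Let $\pi$ be optimal for the budget $C-\epsilon\bar C$ in (a), and for $C$ in (b). Let $F$ be the set of frontier histories it reaches. Copy $\pi$ on heavy histories and apply Lemma 5.2 to $F$.

(b) Stop at the at most $m$ histories with a mixed choice. This does not increase the weight and loses value at most $\frac\epsilon4\mathrm{OPT}(\infty)$. The remaining loss is $3\eta\Phi_F\le3\eta N\,\mathrm{OPT}(\infty)\le\frac\epsilon4\mathrm{OPT}(\infty)$.

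(a) At each mixed history, select the entry of largest value instead. This adds weight at most $\frac\epsilon4\bar C$. Writing $W'=W(C-\frac\epsilon2\bar C)$, we obtain $W'\ge u(\pi)-3\eta\Phi_F$.

It remains to bound $\Phi_F$ in terms of $W'$. Fix $f\in F$ with $\Phi(f)>0$, and let $\lambda=(\lambda_{\min},\dots,\lambda_{\min})$. Copy $\pi$ on heavy histories, select the entry $\lambda$ at $f$, and stop at all other frontier histories. This solution has weight at most $C-\frac\epsilon2\bar C$. Since $\lambda\cdot\Psi(f)\le\eta2^{-L}\le\eta\Phi(f)$, its value is at least

$$V_\lambda(f)-\eta\Phi(f)\ge V_0(f)-2\eta\Phi(f)\ge\Phi(f)/(2N).$$

Hence $\Phi_F\le2NnW'$, and so $(1+\frac\epsilon2)W'\ge u(\pi)$. □

### 5.3 Approximation Scheme

**Algorithm 1** LongHorizon$[M,k,\epsilon,\gamma]$

1. If $\Phi(0)=0$, return the plan that stops at once.
2. Find the heavy and frontier histories.
3. Construct $(\pi_\lambda,w_\lambda,d_\lambda)$ for every $\lambda\in\Lambda^m$, and form the kernel.
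4. Compute a kernel solution $X$ with $d(X)\le C$ by the dynamic program below.
5. Return $\pi_X$.

**Theorem 5.4.** *Fix $m$ and let $\epsilon,\gamma\in(0,1)$. Algorithm 1 runs in time polynomial in $(2|\mathcal A|h/k)^k$, $|M|$, $1/\epsilon$ and $\log(1/\gamma)$. It always returns a deterministic $k$-phase plan $\pi$ with $r(\pi)\le C$. With probability at least $1-\gamma$, and with optima taken over $k$-phase plans:*

*(a) $u(\pi)\ge(1-\epsilon)\,\mathrm{OPT}(C-\epsilon\bar C)$;*

*(b) if $m=1$, then also $u(\pi)\ge\mathrm{OPT}(C)-\epsilon\,\mathrm{OPT}(\infty)$.*

*Proof.* Steps 1–3 meet the time bound, because $n$, $1/\eta$ and $|\Lambda|^m$ are polynomially bounded. Step 4 processes the kernel from the leaves upward. It takes the best alternative at Or nodes and convolves the children's tables at And nodes. A solution contains at most $n$ And nodes, and the empty solution is always available. Feasibility follows from (4).

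For the reward, assume the good event. Part (a) is trivial unless $C\ge\epsilon\bar C$.

If $m=1$, we apply the rounding scheme of Khonji *et al.* [2019] to the kernel. First delete every And node whose path from the root has weight above $C$. The largest remaining value $P$ is at most $W(C)$. If no positive value remains, return the empty solution. Otherwise, round values down to multiples of $\epsilon P/(2n)$ and store the least weight for each rounded total. The tables have size $O(n^2/\epsilon)$, and we obtain $w(X)\ge(1-\frac\epsilon2)W(C)$. Since $W(C)\le\mathrm{OPT}(\infty)$, Lemma 5.3 and (4) give both claims.

If $m\ge2$, ignore the coordinates with $\Psi_i(0)=0$. Round the other weights up to multiples of $\epsilon\Psi_i(0)/(2Nn)\le\epsilon\bar C_i/(2n)$, and store the largest value for each rounded weight vector. Every solution has weight at most $\Psi(0)$, so the tables have size $O(Nn/\epsilon)^m$. Rounding adds at most $\frac\epsilon2\bar C$ to any solution. The best solution of rounded weight at most $C$ therefore has value at least $W(C-\frac\epsilon2\bar C)$, and Lemma 5.3(a) applies. □

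The time is polynomial for any horizon when $k$ is constant. This covers all plans of single-action models. Taking $k=h$ covers all plans of any model in time $(2|\mathcal A|)^{O(h)}\mathrm{poly}(|M|,1/\epsilon,\log(1/\gamma))$, with no factor $|\mathcal O|^h$.

**Corollary 5.5.** *Fix $m$, a CC-POMDP without its risk bounds, a phase limit $k$, and $\epsilon,\zeta\in(0,1)$. There is a set $E\subseteq[0,1]^m$ of measure at most $\zeta$ with the following property. In time polynomial in $K$, $|M|$, $1/\epsilon$, $1/\zeta$ and $\log(1/\gamma)$, one can compute a deterministic $k$-phase plan that is always feasible. If $C\notin E$, its reward is at least $(1-\epsilon)\mathrm{OPT}(C)$ with probability at least $1-\gamma$.*

*Proof.* Let $\delta=\zeta\epsilon/(8mL)$, and let $E$ be the set of $C\in[0,1]^m$ with $\mathrm{OPT}(C-\delta\mathbf 1)<(1-\frac\epsilon2)\mathrm{OPT}(C)$. Since $\bar C\le\mathbf 1$, Theorem 5.4(a) with accuracy $\delta$ gives the claim outside $E$.

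Along a line $y+t\mathbf 1$, the function $\mathrm{OPT}$ is non-decreasing with values in $\{0\}\cup[2^{-L},2^L]$. It is positive on $E$. Between two points of $E$ whose parameters differ by at least $\delta$, it grows by a factor of at least $e^{\epsilon/2}$. A $\delta$-separated set of such parameters thus has at most $4L/\epsilon$ elements, so these parameters have total measure at most $8L\delta/\epsilon$. Integrating over $y$ in the $m$ faces $\{y_i=0\}$ of the cube bounds the measure of $E$ by $\zeta$. □

## 6 Estimating Lagrangian Values

We now prove Proposition 3.2. Deciding when to end a phase is an optimal stopping problem, so we first solve such problems and then nest them. Subtracting an approximate value function is familiar from dual methods for stopping [Rogers, 2002; Chen and Goldberg, 2018]. The telescoping in Lemma 6.5 is multilevel Monte Carlo [Giles, 2008], used for Bellman equations by Beck *et al.* [2023]. Notation introduced in this section is local to it.

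An *estimator of $f$ with error $\delta$* is a randomized procedure whose root mean square error is at most $\delta$ at every argument. Calls use fresh randomness. Its *cost* is the expected number of sampled transitions and arithmetic operations, maximized over arguments. The bounds below leave room to round each returned estimate to polynomially many bits.

An estimator with error $\delta/3$, cut off at nine times its expected running time, is within $\delta$ with probability at least $7/9$. The median of $O(\log(1/\gamma))$ runs then gives a worst-case time bound and confidence $1-\gamma$.

### 6.1 One Stopping Decision

A *stopping problem* $\mathcal P$ consists of a countable Markov chain with kernel $P$, an absorbing state $\partial$, and a known reward $Z(x)\in[0,R]$ with $Z(\partial)=0$. We call $R$ its *range*. It has *length* $n$ if, from every start, the expected number of visits to states other than $\partial$ is at most $n$. A *step* samples a successor of a given state.

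The optimal value $V$ is the unique bounded solution of $V=\max\{Z,PV\}$ with $V(\partial)=0$. Write $Q=PV$.

**Lemma 6.1.** *Form $\mathcal P'$ by changing each row $P(x,\cdot)$, $x\ne\partial$, by at most $\xi/R$ in total variation. On each arrival at $x\neq\partial$, also draw a fresh reward $z\in[0,R]$ with $\mathbb E|z-Z(x)|\le\xi$, and include it in the state. If $\mathcal P'$ has finite length, then $Q'$ depends only on $x$ and $|Q'-Q|\le2n\xi$.*

*Proof.* Transitions do not depend on $z$. Away from $\partial$, the Bellman equations give $|Q'-Q|\le2\xi+P|Q'-Q|$. Iterate this inequality. □

For an integer $\ell\ge1$, give $x\ne\partial$ the *level* $\lfloor\ell Z(x)/R\rfloor$. A visit is a *record* if all later states other than $\partial$ have lower levels. *Mark* a visit to $x$ if the initial visit is a record on at least one of $\ell$ fresh trajectories from $x$. Marking does not look at the actual future.

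**Lemma 6.2.** *From every start $x$, the expected number of marks is at most $2\ell^2$. Some rule that stops only at marked visits or at $\partial$ earns at least $V(x)-2R/\ell$.*

*Proof.* If a visit to $y$ is a record with probability $e(y)$, it is marked with probability $\mu(y)=1-(1-e(y))^\ell\le\ell e(y)$. A trajectory has at most $\ell+1$ records, which proves the first claim.

Run an optimal rule until it would stop, say at level $j$. From that visit on, stop at the first marked visit of level at least $j$. If this fails, the last visit of level at least $j$ is an unmarked record. At each visit of level at least $j$ before success, the conditional probability of success is $\mu$. That of an unmarked record is $(1-\mu)e\le\mu/\ell$, because $\mu\ge\ell e(1-e)^{\ell-1}$. Summing over visits bounds the failure probability by $1/\ell$. Success loses at most $R/\ell$, and failure loses at most $R$. □

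*Thinning* replaces a step by a jump to the next marked visit, or to $\partial$ if there is none. The thinned problem has length $1+2\ell^2$, its $Q$ changes by at most $2R/\ell$, and one of its steps costs $O(\ell n^2)$ old steps.

Thinning reduces the length. The next lemma uses a rough estimate of $Q$ to reduce the range as well.

**Lemma 6.3.** *Let $g$ be a sufficiently large integer. Suppose $\mathcal P$ has range $g^{16}$, length $n$, and an estimator $\hat Q$ of $Q$ with error $g$. There are a function $Y$ and a problem $\mathcal P'$ of range $g^{15}$ and length $g^{35}$ with the following properties.*

1. *Apart from its absorbing state, $\mathcal P'$ has states $(x,z)$, where $x$ is a state of $\mathcal P$.*
2. *$Q'(\partial,z)=0$, and $|Q'(x,z)-Q(x)+Y(x)|\le1/g$ for $x\ne\partial$.*
3. *A step of $\mathcal P'$, or an estimate of $Y$ with error $1/g$, takes $(ng)^{O(1)}$ old steps, operations and calls to $\hat Q$ in expectation.*

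*Proof.* We first approximate $V$ by a superharmonic function that can be estimated accurately. Clip $\hat Q$ to $[0,g^{16}]$ and let $\bar V=\mathbb E\max\{Z,\hat Q\}$, so that $|\bar V-V|\le g$. Mark with $\ell=g^5$. Let $F(x)$ be the expected value of $\bar V$ at the first marked visit from $x$, counting 0 if there is none. Let $G(x)$ be the expected number of marks, and put $\Gamma=F+2gG$.

Since $PV\le V$, we have $F\le V+g$. The rule of Lemma 6.2 stops no earlier than the first mark, so $F\ge V-2g^{11}-g$. Hence

$$|\Gamma-V|\le\rho\triangleq5g^{11}.$$

Moreover, $G-PG=\mu$ and $F-PF=\mu(\bar V-PF)\ge-2g\mu$. Therefore $\Gamma\ge P\Gamma$.

Next we subtract $\Gamma$ and turn its drift into a probability of termination. Put $B=g^{14}$, $\bar B=B+\rho$, and

$$V^*=V-\Gamma+B,\quad Z^*=\max\{0,Z-\Gamma+B\},\quad J=PV^*,\quad c=\min\{\Gamma-P\Gamma,2\rho\}.$$

Both $V^*$ and $J$ lie in $[B-\rho,\bar B]$. We have $J-c=\max\{Q-\Gamma+B,\,J-2\rho\}$ and $J-2\rho\le V^*$. Hence $V^*=\max\{Z^*,J-c\}$.

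For a function $\kappa$ with values in $[0,1]$, let $\mathcal P_\kappa$ have reward $Z^*$. From $x$, it moves to a new absorbing state with probability $\kappa(x)$ and follows $P$ otherwise. The old state $\partial$ is now ordinary, and we always take $\kappa(\partial)=1$. For $\kappa^*=c/J$ away from $\partial$, the value of this problem is $V^*$. Thus, away from $\partial$,

$$Q_{\kappa^*}=J-c=Q-Y,\qquad\text{where } Y\triangleq P\Gamma+c-B .$$

One marked trajectory and one call to $\hat Q$ give an unbiased sample of $\Gamma$ or of $P\Gamma$. Its second moment is $g^{O(1)}$, since the Markov property bounds the second moment of the number of marks by $2\ell^2(1+4\ell^2)$. By averaging, $P\Gamma$, $c$, $Z^*$ and $Y$ can be estimated with error $\xi=g^{-2}/(n+1)$ within the stated cost. We clip the estimates of $c$ and $Z^*$ to $[0,2\rho]$ and $[0,\bar B]$.

For $J=Q-P\Gamma+B$ we have only an estimate $\hat J$ with error $2g$, which we clip to $[B-\rho,\bar B]$. Let $\kappa=c\,\mathbb E[1/\hat J]$. Then $|\kappa-\kappa^*|\le2g\kappa^*/(B-\rho)$. So each of $\kappa,\kappa^*$ is at most $1+\nu$ times the other, where $\nu=4g^{-13}$.

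This relative accuracy suffices. The deficit $D_\kappa=\bar B-Q_\kappa$ is the fixed point of the monotone map

$$\mathcal T_\kappa D=\kappa\bar B+(1-\kappa)P\min\{\bar B-Z^*,D\}.$$

Its iterates converge to $D_\kappa$ from any bounded function, because the chain is absorbed. Suppose $\kappa_1\le(1+\nu)\kappa_2$, and put $y=P\min\{\bar B-Z^*,D_{\kappa_2}\}\in[0,\bar B]$. Then

$$\mathcal T_{\kappa_1}\big((1+\nu)D_{\kappa_2}\big)\le(1+\nu)y+\kappa_1(\bar B-y)\le(1+\nu)D_{\kappa_2}.$$

It follows that $D_{\kappa_1}\le(1+\nu)D_{\kappa_2}$. Away from $\partial$ we have $D_{\kappa^*}\le4\rho$, so $|Q_\kappa-Q_{\kappa^*}|\le4\nu\rho=O(g^{-2})$.

Finally, implement $\mathcal P_\kappa$ using estimated rewards $z$ and termination probability $\hat c/\hat J$. The mean of the latter is within $\xi/(B-\rho)$ of $\kappa$. By Lemma 6.1, this changes $Q_\kappa$ by $O(g^{-2})$. Thin the result with range $g^{15}$ and $\ell=g^{17}$ to obtain $\mathcal P'$. The total error is $O(g^{-2})\le1/g$. □

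**Lemma 6.4.** *For a stopping problem of range 1 and length $n$, and any $\delta\in(0,1)$, the function $Q$ has an estimator with error $\delta$ and cost $n^2(2/\delta)^{O(1)}$.*

*Proof.* We define the estimator recursively and denote its cost by $\tau(\delta)$. For $\delta\ge1$ it returns 0. Otherwise, multiply the rewards by $1/\delta$, so that the target error is 1.

Let $g_0$ be a large integer constant. Put $g_1=\max\{g_0,\lceil\delta^{-1/16}\rceil\}$ and $g_{j+1}=\lceil g_j^{15/16}\rceil$. Let $s$ be the first index with $g_s<g_0$. For $1\le j<s$ we have $g_{j+1}\le g_j^{31/32}\le g_j/2$. Consequently,

$$\sum_{1\le j<s}1/g_j\le2/g_0,\qquad\prod_{j\le i<s}g_i\le g_j^{32}.\tag{5}$$

Obtain $\mathcal P_1$ by thinning with $\ell=g_1^{17}$. Obtain $\mathcal P_{j+1}$ and $Y_j$ from $\mathcal P_j$ by Lemma 6.3 with $g=g_j$. Then $\mathcal P_j$ has range $g_j^{16}$ and length $g_j^{38}$.

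To apply that lemma we need an estimator of $Q_j$ with error $g_j$. Consider a state of $\mathcal P_j$ lying over an original state other than $\partial$. There, $Q_j$ is close to $Q-\sum_{i<j}Y_i$. Including the errors in estimating the $Y_i$, the discrepancy is at most $2/g_1+2\sum_{i<s}1/g_i\le6/g_0$.

It therefore suffices to estimate $Q$ with error $g_j/2$. In the original units, this is a recursive call with error $\delta g_j/2\ge2\delta$. If the state instead lies over the absorbing state of some $\mathcal P_i$, start from the known value $Q_{i+1}=0$ and subtract the later offsets.

The range $R_s$ and length $n_s$ of $\mathcal P_s$ are bounded by absolute constants. Estimate $Q_s$ by backward induction on a sampled tree of depth $d$ with $b$ successors per node [Kearns *et al.*, 2002]. Truncation contributes error at most $R_sn_s/d$, and sampling at most $dR_s/\sqrt b$. Thus constantly many steps give error $1/4$. Adding estimates of all the $Y_j$ yields $Q$ with error at most $1/4+6/g_0\le1/2$.

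Let $t_j$ bound the cost of one step of $\mathcal P_j$ together with estimates of $Y_1,\dots,Y_{j-1}$. Then

$$t_1\le n^2g_1^{O(1)},\qquad t_{j+1}\le g_j^{O(1)}\big(t_j+\tau(\delta g_j/2)\big),\qquad\tau(\delta)=O(t_s).$$

By (5), there is an absolute constant $c_1$ such that

$$\tau(\delta)\le n^2(2/\delta)^{c_1}+\sum_{j<s:\ \delta g_j/2<1}g_j^{c_1}\,\tau(\delta g_j/2).$$

Here the calls that simply return 0 are included in the first term. Since $g_j/2\ge\sqrt{g_j}$, we have $\sum_jg_j^{c_1}(g_j/2)^{-(2c_1+2)}\le\sum_j1/g_j\le1/2$. Induction now gives $\tau(\delta)\le2n^2(2/\delta)^{2c_1+2}$. □

### 6.2 Nested Stopping Decisions

The reward for ending one phase is the value of the later phases, and it too must be estimated. The next lemma keeps the exponent of $1/\delta$ from growing under this nesting.

**Lemma 6.5.** *There is an absolute constant $p$ with the following property. Suppose a chain always reaches $\partial$ within $H\ge2$ steps, and*

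$$V=\max\{Z,f+PV\}\ \text{ away from }\partial,\qquad V(\partial)=0,\qquad0\le V\le1.$$

*Suppose $f$ is known, and for some $\alpha\ge1$ and every $\xi\le1$, $Z$ has an estimator with error $\xi$ and cost $\alpha\xi^{-p}$. Then for every $\delta\le1$, $V$ has an estimator with error $\delta$ and cost $H^{O(1)}\alpha\delta^{-p}$.*

*Proof.* We construct estimators $\hat V_j$ with error $\delta_j=H^{-j}$, all vanishing at $\partial$, starting from $\hat V_0=0$. Let $V_j=\mathbb E\hat V_j$ and $D=V-V_j$, so that $|D|\le\delta_j$. Define

$$z=\max\{Z-V_j,-\delta_j\},\qquad y=\max\{f+PV_j-V_j,-2\delta_j\}.$$

Then $|z|\le\delta_j$ and $|y|\le2\delta_j$. Also $D=\max\{z,y+PD\}$, since the alternatives introduced by clipping are at most $-\delta_j\le D$. Thus $D$ is the optimal expected payoff when leaving a state pays $y$ and stopping pays $z$, with $z(\partial)=0$.

On each arrival, replace $y$ and $z$ by clipped estimates with error $\xi=\delta_{j+1}/(8H)$. Record them and the accumulated payoff in the state. This changes the value by at most $2H\xi=\delta_{j+1}/4$ in root mean square.

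All payoffs lie in $[-3H\delta_j,3H\delta_j]$. Rescale them to $[0,1]$ and treat $\partial$ as a final ordinary state. Lemma 6.4, with error $1/(24H^2)$, estimates the value within $\delta_{j+1}/4$ in the original units, using $H^{O(1)}$ steps. Add an estimate of $V_j$ with error $\delta_{j+1}/4$ to obtain $\hat V_{j+1}$.

Each of these steps needs one estimate of $Z$, an estimate of $V_j$ and an estimate of $PV_j$. For $V_j$, average $H^{O(1)}$ calls to $\hat V_j$. For $PV_j$, write $PV_j=\sum_{i=1}^jP(V_i-V_{i-1})$. At a sampled successor, $\hat V_i-\hat V_{i-1}$ has second moment at most $4\delta_{i-1}^2$. So $H^{O(1)+4(j-i)}$ samples estimate term $i$ with error $\xi2^{i-j-2}$.

The costs $\tau_j$ of the $\hat V_j$, with $\tau_0=1$, therefore satisfy

$$\tau_{j+1}\le H^{c_2}\alpha(8H)^pH^{(j+1)p}+\sum_{i=0}^jH^{c_2+4(j-i)}\tau_i,$$

where the constant $c_2$ does not depend on $p$. For $p=c_2+6$, induction gives $\tau_j\le2H^{c_2}\alpha(8H)^pH^{jp}$. Use the least $j$ with $\delta_j\le\delta$. □

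*Proof of Proposition 3.2.* The case $\Phi(q)=0$ is trivial. Where $\Phi>0$, put $v=V_\lambda/\Phi$ and $f_a(q)=(u_{qa}-\lambda\cdot r_{qa})/\Phi(q)$. Let $P_a$ be the kernel of the $\Phi$-walk under $a$, with termination represented by $\partial$. By (1),

$$v(q)=\max\Big\{0,\max_{a\in\mathcal A_\lambda(q)}v_a(q)\Big\},\qquad v_a\triangleq\max\{0,f_a+P_av\}\in[0,1].$$

Let $b=\lceil h/k\rceil$. Call an action *routine* at $q$ if it repeats the last action of $q$ and $b$ does not divide $|q|$. Otherwise call it *fresh*. An admissible sequence has at most $2k$ fresh actions, and at most $b-1$ consecutive routine ones.

To estimate $v_a(q)$, start a chain at $q$ with $Z=0$, $f=f_a$ and kernel $P_a$. At a later history $q'$, let $Z(q')$ be the maximum of 0 and the values $v_{a'}(q')$ of fresh actions $a'\in\mathcal A_\lambda(q')$. If $a$ is routine at $q'$ and belongs to $\mathcal A_\lambda(q')$, continue with $f_a$ and $P_a$. Otherwise move to $\partial$ with $f=0$. This is an instance of Lemma 6.5 with $H=b+1$. Its value is $v_a(q)$ at the start and $v(q')$ at later histories.

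To estimate $Z$ with error $\xi$, estimate each $v_{a'}$ with error $\xi/|\mathcal A|$. Now use induction on the number of fresh actions that can still follow. Each level multiplies $\alpha$ by $(2|\mathcal A|b)^{O(1)}$, and there are at most $2k+1$ levels. Hence $v(q)$ has an estimator with error $\delta$ and cost $K^{O(1)}\delta^{-p}$. Each transition takes expected polynomial time by Lemma 3.1. Cutting off long runs and taking medians completes the proof. □

## 7 Conclusion

For a fixed number of constraints and plans that may stop, deterministic and exactly feasible planning does not require a constant horizon. A constant number of phases suffices for a relative guarantee against slightly reduced budgets and, under chance constraints, against most budgets with no reduction. Theorem 4.1 rules out a relative guarantee at every budget unless NP ⊆ BPP. It remains open whether the degree of the polynomial can be made practical.

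## References

[Adleman, 1978] L. Adleman. Two theorems on random polynomial time. In *FOCS*, 1978.

[Beck *et al.*, 2023] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.

[Cetin *et al.*, 2025] S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.

[Chen and Goldberg, 2018] Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

[Frieze and Clarke, 1984] A. M. Frieze and M. R. B. Clarke. Approximation algorithms for the m-dimensional 0–1 knapsack problem: worst-case and probabilistic analyses. *European Journal of Operational Research*, 15, 1984.

[Giles, 2008] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

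[Karp *et al.*, 1989] R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10, 1989.

[Kearns *et al.*, 2002] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

[Khonji, 2023] M. Khonji. A fully polynomial time approximation scheme for constrained MDPs and stochastic shortest path under local transitions. arXiv:2204.04780, 2023.

[Khonji *et al.*, 2019] M. Khonji, A. Jasour, and B. Williams. Approximability of constant-horizon constrained POMDP. In *IJCAI*, 2019.

[Lee *et al.*, 2018] J. Lee, G.-H. Kim, P. Poupart, and K.-E. Kim. Monte-Carlo tree search for constrained POMDPs. In *NeurIPS*, 2018.

[Lusena *et al.*, 2001] C. Lusena, J. Goldsmith, and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR*, 14, 2001.

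[McMahan, 2024] J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. In *NeurIPS*, 2024.

[McMahan, 2025] J. McMahan. Polynomial-time approximability of constrained reinforcement learning. In *ICML*, 2025.

[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12, 1987.

[Poupart *et al.*, 2015] P. Poupart, A. Malhotra, P. Pei, K.-E. Kim, B. Goh, and M. Bowling. Approximate linear programming for constrained partially observable Markov decision processes. In *AAAI*, 2015.

[Rogers, 2002] L. C. G. Rogers. Monte Carlo valuation of American options. *Mathematical Finance*, 12, 2002.

[Santana *et al.*, 2016] P. Santana, S. Thiébaux, and B. Williams. RAO\*: an algorithm for chance-constrained POMDPs. In *AAAI*, 2016.

[Selman, 1979] A. L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 13, 1979.
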